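\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M_c}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathbb D^{s}_{c,p}(L)}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathds 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anisotropic density estimation under multiplicative measurement errors without second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density on $\R_+^d$ is to be estimated in weighted $\mathbb L^2$-loss from observations with multiplicative errors. The known minimax rate over anisotropic Mellin--Sobolev ellipsoids requires a second moment of the weight in the empirical Mellin transform, and the known data-driven estimators require at least five moments. We determine the minimax exponent for every moment order $p>1$. It agrees with the known one if and only if $p\ge2$. Below $2$ it has further elbows, located by the smoothness of the errors, and every linear estimator loses a power of $n$. One data-driven estimator, using neither $p$ nor the regularity, attains the exponent in all cases. If the errors have smoothness at least one, it attains the exact rate for all $p>4/3$; for smaller $p$ a logarithmic gap remains. For multiplicative censoring with unweighted loss and $p\ge2$ we show that the exact rate is the known one with $n/(\log n)^d$ in place of $n$.
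\end{abstract}

\section{Introduction}

Let $X$ and $U$ be independent random vectors in $\R_+^d=(0,\infty)^d$ with densities $f$ and $g$. We know $g$, observe independent copies $Y_1,\dots,Y_n$ of the componentwise product $Y=XU$, and wish to recover $f$. Writing $x^z:=\prod_i x_i^{z_i}$ and $\one:=(1,\dots,1)$, we measure the error by
\[
\|h\|_c^2:=\int_{\R_+^d}|h(x)|^2x^{2c-\one}\,dx
\]
for a fixed $c\in\R^d$. The choice $c=\one/2$ gives the ordinary integrated squared error.

For additive errors, minimax rates go back to \cite{Fan}, and anisotropic classes are treated in \cite{CL,LW}. Multiplicative censoring, where $U$ is uniform on $(0,1)$, is due to \cite{Vardi}. It was studied with wavelets in \cite{ACD} and over Sobolev--Laguerre classes in \cite{BCG}. For general multiplicative errors, the Mellin transform was used for the pointwise risk in \cite{BG} and for the global risk in \cite{BCJ}.

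Our starting point is the work of Brenner Miguel \cite{BM}. For a density of Mellin--Sobolev regularity $s$ and errors of smoothness $\gamma$, it shows that a spectral cut-off estimator attains the rate
\begin{equation}\label{eq:old}
n^{-1/(1+\frac12\sum_i(2\gamma_i+1)/s_i)}
\end{equation}
if $\E(Y^{p(c-\one)})$ is bounded for $p=2$. A matching lower bound is given for integer $s,\gamma$ and a class of boundedly supported errors. The data-driven estimator of \cite{BM} needs $p=7$ and a weighted supremum bound on the density of $Y$. For $d=1$, later data-driven procedures need $p=5$ \cite{Ridge} or $p=8$ \cite{BJS}, and the recent work \cite{JS} on linear functionals also starts from $p=2$.

The second moment is a serious restriction. For $d=1$ and the unweighted loss it reads $\E(1/Y)<\infty$. This fails for every $f$ with $f(0+)>0$, and under multiplicative censoring it fails for every $f$. The spectral cut-off estimator then has infinite risk. We are not aware of a minimax theory over Mellin--Sobolev classes in this situation.

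In this work we allow any $p>1$. With
\begin{equation}\label{eq:theta}
\theta:=\frac{(2-p)_+}{2(p-1)},\qquad \nu_i:=2\gamma_i+1+\big(\theta-\min(\gamma_i,1)\big)_+,
\end{equation}
the rate \eqref{eq:old} is replaced by
\begin{equation}\label{eq:rate}
\Psi_p(n):=n^{-1/(1+\theta+\frac12\sum_i\nu_i/s_i)}.
\end{equation}
We prove that $\Psi_p(n)$ is a lower bound, for real $s,\gamma$ and for errors which may be unbounded and have dependent components. We construct one data-driven estimator which attains $\Psi_p(n)$ whenever $\theta<\max_i\min(\gamma_i,1)$ and $\theta\notin\{\gamma_1,\dots,\gamma_d\}$, and attains it up to a power of $\log n$ otherwise. In particular, \eqref{eq:old} is attained adaptively on the whole class considered in \cite{BM}, with two moments instead of seven, and two is the smallest possible number.

The estimator combines several known ideas with a decomposition of the sample space according to the size of the weight $Y^{c-\one}$. Thresholding for densities, with its dense and sparse regimes and the failure of linear methods, comes from \cite{DJKP}. Meyer wavelets were used for deconvolution in \cite{PV}, tensor product wavelets for anisotropy in \cite{Neu}, and sample splitting for the choice of thresholds in \cite{Nason}. Our selection rule is a penalised contrast in the sense of \cite{BBM}. The influence of tails under unweighted losses is studied in \cite{RRT,GL}. In the present problem sparse regimes arise although both the loss and the regularity are Hilbertian. They are caused by the moment condition, which acts as an $\ell^1$-constraint.

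Section \ref{s:mm} introduces the estimators and the assumptions and states the lower bounds. Section \ref{s:dd} contains the data-driven method and the upper bounds. Examples, including multiplicative censoring, follow in Section \ref{s:ex}. The proofs are collected in the Appendix.

\section{Minimax theory}\label{s:mm}

Products, quotients, inequalities, $\exp$ and $\log$ of vectors are taken componentwise. The unit vectors are $e_i$, and $|j|:=\sum_ij_i$ for $j\ge0$. We write $\|\cdot\|_r$ for the norm of $\mathbb L^r(\R^d)$, $|\cdot|_r$ for that of $\ell^r(\Z^d)$, and $\star$ for additive convolution. Constants in $\lesssim$ and $\asymp$ may depend on $d,c,g,p,s,L$ and on fixed auxiliary functions. They do not depend on $n$, $f$ or running indices. We assume $n\ge4$ and put $0/0:=0$.

\subsection{The Mellin transform}

Let $\F[F](t):=\int e^{\mathrm i\ip tv}F(v)\,dv$ and $\Phi_c[h](v):=e^{\ip cv}h(e^v)$. Then $\|\Phi_c[h]\|_2=\|h\|_c$. The Mellin transform is $\M:=\F\circ\Phi_c$, so that $\|h\|_c^2=(2\pi)^{-d}\|\M[h]\|_2^2$, and $\M[h](t)=\int x^{c-\one+\mathrm it}h(x)\,dx$ whenever the integral exists.

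We denote the densities of $\log X$, $\log U$ and $\log Y$ by $u$, $\kappa$ and $q=\kappa\star u$, and set
\[
W(v):=e^{\ip{c-\one}{v}},\qquad H:=Wq .
\]
Thus $W(\log Y)=Y^{c-\one}$ and $\Phi_c[f]=Wu$. Our estimators are analysed under the standing assumptions $\|f\|_c<\infty$ and $\E(Y^{c-\one})<\infty$. Since $W(v+v')=W(v)W(v')$, we have the convolution theorem $\F[H]=\M[f]\,\M[g]$.

\subsection{Estimation strategy}

We estimate $H$ separately on slabs where $W$ has a fixed order of magnitude. Choose smooth functions $\bar\zeta_l:\R\to[0,1]$, $l\in\N_0$, with $\sum_l\bar\zeta_l^2=1$, such that $\bar\zeta_0$ is supported in $(-\infty,1]$ and $\bar\zeta_l=\bar\zeta_1(\cdot-l+1)$ in $[l-1,l+1]$ for $l\ge1$. Put $\zeta_l:=\bar\zeta_l(\log W)$.

Let $\varphi,\psi$ be Meyer's scaling function and wavelet \cite{Meyer}. They are real Schwartz functions with Fourier transforms supported in $\{|t|\le4\pi/3\}$ and $\{2\pi/3\le|t|\le8\pi/3\}$. For $d=1$ let $\psi_{0,\lambda}:=\varphi(\cdot-\lambda)$ and $\psi_{j,\lambda}:=2^{(j-1)/2}\psi(2^{j-1}\cdot-\lambda)$, $j\ge1$. The tensor products $\psi_{j,\lambda}$, $j\in\N_0^d$, $\lambda\in\Z^d$, form an orthonormal basis of $\mathbb L^2(\R^d)$. Fix $A_0$ with $e\sum_\lambda|\psi_{j,\lambda}|\le A_02^{|j|/2}$ for all $j$, and define
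\[
Z_{j,l,\lambda}:=A_0^{-1}2^{-|j|/2}e^{-l}\,W\zeta_l\,\psi_{j,\lambda},\qquad\text{so that}\quad \sum_\lambda|Z_{j,l,\lambda}|\le1 .
\]
With $m:=\lfloor n/2\rfloor$ we introduce the following sequences, indexed by $\lambda$:
\begin{align*}
\beta_{j,l}&:=\big(m\,\E Z_{j,l,\lambda}(\log Y)\big)_\lambda, &
N_{j,l}&:=\big(m\,\E |Z_{j,l,\lambda}(\log Y)|\big)_\lambda,\\
\bar\beta_{j,l}&:=\Big(\sum_{i\le m}Z_{j,l,\lambda}(\log Y_i)\Big)_\lambda, &
\bar\beta'_{j,l}&:=\Big(\sum_{m<i\le 2m}Z_{j,l,\lambda}(\log Y_i)\Big)_\lambda .
\end{align*}
For $\tau\in\N$ let $\widehat\beta^{\,\tau}_{j,l}$ be obtained by applying the soft threshold $y\mapsto\operatorname{sign}(y)(|y|-\tau)_+$ to each entry of $\bar\beta_{j,l}$. It has at most $m$ non-zero entries and vanishes for $\tau\ge m$. Any array $(\widetilde\beta_{j,l,\lambda})$ with finitely many non-zero entries yields an estimator
\begin{equation}\label{eq:est}
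\widetilde f:=\M^{-1}\Big[\frac{\F[\sum_l\zeta_l\widetilde H_l]}{\M[g]}\Big],\qquad
\widetilde H_l:=\frac{A_0e^l}{m}\sum_{j,\lambda}2^{|j|/2}\widetilde\beta_{j,l,\lambda}\psi_{j,\lambda}.
\end{equation}

\subsection{Noise assumption}

As in \cite{BM}, the errors are assumed to be smooth: for some $\gamma\in\R_+^d$,
\begin{equation}\label{G1}\tag{G1}
|\M[g](t)|\asymp\prod_i(1+t_i^2)^{-\gamma_i/2},\qquad t\in\R^d .
\end{equation}
Then \eqref{eq:est} is well defined, because its numerator is a Schwartz function.

\begin{proposition}\label{p:dec}
Let $w_{j,l}:=n^{-2}e^{2l}2^{\ip j{2\gamma+\one}}$. Under \eqref{G1},
\[
\|\widetilde f-f\|_c^2\lesssim\sum_{j,l}w_{j,l}\,|\widetilde\beta_{j,l}-\beta_{j,l}|_2^2 .
\]
\end{proposition}

The second assumption expresses the same smoothness in $\mathbb L^1$. Let $\Delta_{i,y}F:=F(\cdot+ye_i)-F$ and $\Delta^R_{h,I}:=\prod_{i\in I}\Delta_{i,h_i}^R$, and put $\omega:=1+W^p$. We require that for some integer $R>\max_i\gamma_i$,
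\begin{equation}\label{G2}\tag{G2}
\|\omega\,\Delta^R_{h,I}\kappa\|_1\lesssim\prod_{i\in I}h_i^{\gamma_i},\qquad h\in(0,1]^d,\quad I\subseteq\{1,\dots,d\}.
\end{equation}
For $I=\emptyset$ this is the condition $\E(U^{p(c-\one)})<\infty$. For the usual smooth error densities \eqref{G2} demands nothing beyond this moment, see Section \ref{s:ex}.

\subsection{Regularity spaces}

For $s\in\R_+^d$ let $|f|_{s,c}^2:=\sum_i\int(1+t_i^2)^{s_i}|\M[f](t)|^2dt$. For $p,L>0$ define
\[
\D:=\big\{f\text{ density on }\R_+^d:\ |f|_{s,c}^2\le L,\ \E_f(X^{p(c-\one)})\le L\big\}
\]
and the minimax risk
\[
\mathcal R_n:=\inf_{\widetilde f}\sup_{f\in\D}\E_f\|\widetilde f-f\|_c^2,
\]
where the infimum is over all estimators. For $p=2$ this is the class of \cite{BM}, written with symmetric weights. Let $L_0<\infty$ be the infimum of all $L$ for which the class is non-empty. For $c=\one$ the order $p$ plays no role, so \emph{we assume $c\ne\one$ whenever $p<2$}.

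\subsection{Lower bound}

\begin{theorem}\label{t:low}
Let $p>1$, $s\in\R_+^d$ and $L>L_0$, and assume \eqref{G1} and \eqref{G2}. Then $\mathcal R_n\gtrsim\Psi_p(n)$.
\end{theorem}

For $p<2$ the hypotheses in the proof place a small probability in a slab where $W$ is large. This mass is spread out in the directions with $\min(\gamma_i,1)\ge\theta$ and concentrated in the others, which accounts for the elbows in \eqref{eq:theta}.

We call an estimator \emph{linear} if it has the form $n^{-1}\sum_iT_n(Y_i)$ for a measurable map $T_n$ into $\{h:\|h\|_c<\infty\}$. Spectral cut-off, ridge, kernel and projection estimators with deterministic tuning are linear, also after a deterministic truncation of the weights.

\begin{proposition}\label{p:lin}
Under the assumptions of Theorem \ref{t:low} with $p<2$, every linear estimator satisfies
\[
\sup_{f\in\D}\E_f\|\widetilde f-f\|_c^2\gtrsim n^{-1/(1+\theta+\frac12\sum_i(2\gamma_i+1+\theta)/s_i)} .
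\]
\end{proposition}

Since $\nu_i<2\gamma_i+1+\theta$, this exceeds $\Psi_p(n)$ by a power of $n$.

\begin{remark}
The condition $p>1$ is necessary for uniform consistency. Let $p\le1$ and $L>L_0$, and let $u_*$ correspond to a member of a class with smaller radius. Take a density $\phi\in C_c^\infty(\R^d)$ and put $u_z:=(1-\delta)u_*+\delta\phi(\cdot-z)$ with $\delta:=\delta_0/W(z)$ and $W(z)\ge1$. For small $\delta_0$ all $u_z$ correspond to members of $\D$. As $W(z)\to\infty$ we have $\|u_z-u_*\|_1\to0$, while $\|W(u_z-u_*)\|_2\to\delta_0\|W\phi\|_2$. Hence $\inf_n\mathcal R_n>0$.
\end{remark}

\section{Data-driven method}\label{s:dd}

Let $\mathcal K_n:=\{(j,l):\max_i2^{j_i}\le n,\ e^l\le n\}$ and $\xi:=(2|\gamma|+d+7)\log n$. For $(j,l)\in\mathcal K_n$ put
\[
\widehat N_{j,l}:=\max_\lambda\sum_{i\le m}|Z_{j,l,\lambda}(\log Y_i)|,\qquad
\widehat\pen_{j,l}(\tau):=72\,\xi(\widehat N_{j,l}+\xi)\ind_{\{\tau<m\}},
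\]
and let $\widehat\tau_{j,l}$ be the smallest minimiser of
\[
|\widehat\beta^{\,\tau}_{j,l}-\bar\beta'_{j,l}|_2^2+\widehat\pen_{j,l}(\tau),\qquad \tau\in\{1,\dots,m\}.
\]
We denote by $\widehat f$ the estimator \eqref{eq:est} with $\widetilde\beta_{j,l}=\widehat\beta_{j,l}^{\,\widehat\tau_{j,l}}$ on $\mathcal K_n$ and $\widetilde\beta_{j,l}=0$ elsewhere. It does not depend on $p$, $s$ or $L$. The penalty is charged once per pair $(j,l)$ and not once per coefficient. This is what avoids the usual logarithmic loss of thresholding.

Let $\pen_{j,l}(\tau):=\xi(|N_{j,l}|_\infty+\xi)\ind_{\{\tau<m\}}$ and define the oracle risks
\[
O_{j,l}:=\min_{1\le\tau\le m}\big\{\E|\widehat\beta^{\,\tau}_{j,l}-\beta_{j,l}|_2^2+\pen_{j,l}(\tau)\big\}\ \text{ on }\mathcal K_n,\qquad
O_{j,l}:=|\beta_{j,l}|_2^2\ \text{ elsewhere}.
\]
The following inequality needs no moment beyond the first and no bound on the density of $Y$.

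\begin{theorem}\label{t:or}
Under \eqref{G1} we have $\E_f\|\widehat f-f\|_c^2\lesssim\sum_{j,l}w_{j,l}O_{j,l}+n^{-1}$, with a constant that does not depend on $f$.
\end{theorem}

To state the resulting rates, let
\[
\varrho:=\#\{i:\gamma_i=\min(\theta,1)\}+\ind_{\{\theta\ge\max_i\min(\gamma_i,1)\}} .
\]

\begin{theorem}\label{t:up}
Let $p>1$, $s\in\R_+^d$ and $L>L_0$, and assume \eqref{G1} and \eqref{G2}. Then for all large $n$,
\[
\sup_{f\in\D}\E_f\|\widehat f-f\|_c^2\lesssim\Psi_p\big(n/(\log n)^\varrho\big).
\]
For $p\ge2$ we have $\varrho=0$, and \eqref{G2} may be replaced by $\E(U^{\bar p(c-\one)})<\infty$ for some $\bar p>2$.
\end{theorem}

The last statement yields the rate of Corollary 1 in \cite{BM} under strictly weaker assumptions. Theorems \ref{t:low} and \ref{t:up} together give our main result.

\begin{corollary}\label{c:main}
Let $p>1$, $s\in\R_+^d$ and $L>L_0$, and assume \eqref{G1} and \eqref{G2}. Then
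\[
\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\Big(1+\theta+\frac12\sum_i\frac{\nu_i}{s_i}\Big)^{-1},
\]
and $\widehat f$ attains this exponent. If $\varrho=0$, then $\mathcal R_n\asymp\Psi_p(n)$ and $\widehat f$ is minimax-optimal up to a constant. This is the case for all $p\ge2$, and for all $p>4/3$ if $\min_i\gamma_i\ge1$.
\end{corollary}

\section{Examples}\label{s:ex}

\subsection{Error densities and rates}

\begin{example}[Univariate errors]\label{e:uni}
Let $d=1$ and let $\kappa$ be $C^R$ outside a finite set. Suppose that $|\kappa^{(r)}(v)|\lesssim|v-v_0|^{\gamma-1-r}$ for $r\in\{0,R\}$ near each point $v_0$ of this set, and that $(\kappa+|\kappa^{(R)}|)\omega$ is integrable at $\pm\infty$. Then \eqref{G2} holds. Indeed, the region $|v-v_0|\le2Rh$ contributes $O(h^\gamma)$, and the remainder contributes $O(h^R+h^R\int_h^1y^{\gamma-1-R}dy)=O(h^\gamma)$. Together with the explicit Mellin transforms, this gives \eqref{G1} and \eqref{G2} for the following laws.
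\begin{itemize}
\item The $\mathrm{Beta}(b,\gamma)$ law, if $b+p(c-1)>0$.
\item The log-Gamma law $\kappa(v)\propto v^{\gamma-1}e^{-bv}\ind_{\{v>0\}}$, if $b>p(c-1)$. The case $\gamma=1$ is the Pareto law.
\item The uniform law on a compact subinterval of $\R_+$, with $\gamma=1$, if $c\ne0$.
\end{itemize}
For $\gamma\ge1$ and $p':=p/(p-1)$, Corollary \ref{c:main} reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|ccc}
 & $p\ge2$ & $4/3<p<2$ & $1<p\le4/3$\\\hline
$\mathcal R_n$ & $n^{-\frac{2s}{2s+2\gamma+1}}$ & $n^{-\frac{2s}{p's+2\gamma+1}}$ & $n^{-\frac{2s}{p'(s+1/2)+2\gamma-1}}$ up to logarithms
\end{tabular}
\end{center}
\end{example}

\begin{example}[Multivariate errors]
Products of the densities in Example \ref{e:uni} satisfy \eqref{G1} and \eqref{G2}, since both summands of $\omega$ factorise. If $g_1,g_2$ are two such products with the same $\gamma$, then $(1-\eta)g_1+\eta g_2$ satisfies both assumptions for small $\eta>0$. Its components are dependent in general.
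\end{example}

\subsection{Multiplicative censoring}

Let $U$ be uniform on $(0,1)^d$ and $c=\one/2$, so that $\gamma=\one$ and the loss is unweighted. Corollary \ref{c:main} covers all $p\in(1,2)$. For $p\ge2$ assumption \eqref{G2} fails, since $\E(U^{-\one})=\infty$. We can identify the price exactly.

\begin{theorem}\label{t:cens}
In this model let $p\ge2$, $s\in\R_+^d$ and $L>L_0$. Then for all large $n$,
\[
\mathcal R_n\asymp\sup_{f\in\D}\E_f\int_{\R_+^d}|\widehat f-f|^2\asymp\Big(\frac{(\log n)^d}{n}\Big)^{1/(1+\frac32\sum_i1/s_i)} .
\]
\end{theorem}

\subsection{Comment}

For $\varrho>0$ our bounds differ by a power of $\log n$, and we do not know the exact order of $\mathcal R_n$. Apart from Theorem \ref{t:cens}, we have no matching bounds for errors with $\E(U^{p(c-\one)})=\infty$. For $p=2$, assumption \eqref{G2} is an alternative to the support and decay conditions of the lower bound in \cite{BM}; we do not claim that they imply it. The constants in the penalty were chosen for the proofs and have not been calibrated numerically.

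\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Preliminaries}

Let $\eta$ be a sum of independent centred variables bounded in modulus by $2$, with variance at most $V$. The inequalities of Bernstein and Bennett \cite[Sections 2.7 and 2.8]{BLM} give, for $y>0$,
\begin{equation}\label{eq:B}
\mathbb P\big(|\eta|\ge\sqrt{2Vy}+y\big)\le2e^{-y},\qquad
\mathbb P(|\eta|\ge y)\le2\Big(\frac{eV}{2y}\Big)^{y/2}.
\end{equation}

For $\phi$ on $\R^d$ put $[\phi]_s^2:=\sum_i\int(1+t_i^2)^{s_i}|\F[W\phi]|^2dt$, so that $[\phi(\cdot-z)]_s=W(z)[\phi]_s$. A density $u$ on $\R^d$ corresponds to a member of $\D$ if and only if $[u]_s^2\le L$ and $\int W^pu\le L$. We then call $u$ \emph{admissible}. We use Assouad's lemma in the following form, see \cite[Theorem 2.12 and Lemma 2.7]{Tsy}.

\begin{lemma}[Assouad]\label{l:ass}
Let $\Lambda$ be finite and let $u_\sigma=u_0+\sum_{\lambda\in\Lambda}\sigma_\lambda\Xi_\lambda$, $\sigma\in\{0,1\}^\Lambda$, be admissible, where the $\Xi_\lambda$ have disjoint supports. If $n\int(\kappa\star\Xi_\lambda)^2/(\kappa\star u_\sigma)\le C$ for all $\sigma,\lambda$, then $\mathcal R_n\ge\frac1{16}e^{-C}\,\#\Lambda\,\min_\lambda\|W\Xi_\lambda\|_2^2$.
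\end{lemma}

Suppose that $\phi$ is smooth and vanishes outside a set of measure $\mu$, and that $|\partial_i^r(W\phi)|\le C_rAk_i^r$ for all $i$ and $r\ge0$, where $k_i\ge1$. Then
\begin{equation}\label{eq:bump}
[\phi]_s^2\lesssim A^2\mu\sum_ik_i^{2s_i}.
\end{equation}
This follows from Plancherel's identity and $(1+t_i^2)^{s_i}\lesssim k_i^{2s_i}(1+(t_i/k_i)^{2r})$ for an integer $r\ge s_i$.

\begin{lemma}\label{l:loc}
For $\rho\in[0,\infty)^d$ let $\|F\|_{(\rho)}^2:=\int\prod_i(1+t_i^2)^{\rho_i}|\F[F]|^2dt$. With constants depending on $\rho$,
\begin{gather*}
\|F\|_{(\rho)}^2\asymp\sum_{j,\lambda}2^{2\ip j\rho}|\ip F{\psi_{j,\lambda}}|^2,\\
\sum_l\|\zeta_lF\|_{(\rho)}^2\lesssim\|F\|_{(\rho)}^2,\qquad
\Big\|\sum_l\zeta_lF_l\Big\|_{(\rho)}^2\lesssim\sum_l\|F_l\|_{(\rho)}^2 .
\end{gather*}
\end{lemma}

\begin{proof}
On the support of $\F[\psi_{j,\lambda}]$, which does not depend on $\lambda$, we have $1+|t_i|\asymp2^{j_i}$. Each $t$ lies in these supports for boundedly many $j$. This gives the first claim.

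For $\rho\in\N_0^d$ we have $\|F\|_{(\rho)}^2\asymp\sum_{r\le\rho}\|\partial^rF\|_2^2$. The derivatives of $\zeta_l$ are bounded uniformly in $l$, and each point lies in at most three of their supports. So the other two claims follow from the Leibniz rule. By the Stein--Weiss interpolation theorem for weighted $\mathbb L^2$-spaces \cite[Theorem 5.4.1]{BL}, the set of $\rho$ for which they hold is convex. Hence they hold on $[0,\infty)^d$.
\end{proof}

Finally, note that $W\le\omega$ and $\omega(v+v')\le\omega(v)\omega(v')$, and that
\begin{equation}\label{eq:bal}
\eps^2=\Psi_p(y)\quad\Longleftrightarrow\quad y\,\eps^{2+2\theta}=\prod_i\eps^{-\nu_i/s_i}.
\end{equation}

\subsection{Proofs of Section \ref{s:mm}}

\begin{proof}[\textbf{\upshape Proof of Proposition \ref{p:dec}}]
We have $H=\sum_l\zeta_l(\zeta_lH)$ and $\ip{\zeta_lH}{\psi_{j,\lambda}}=m^{-1}A_0e^l2^{|j|/2}\beta_{j,l,\lambda}$. By \eqref{G1} and Lemma \ref{l:loc},
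\[
\|\widetilde f-f\|_c^2\lesssim\Big\|\sum_l\zeta_l(\widetilde H_l-\zeta_lH)\Big\|_{(\gamma)}^2
\lesssim\sum_l\|\widetilde H_l-\zeta_lH\|_{(\gamma)}^2\asymp\sum_{j,l}w_{j,l}|\widetilde\beta_{j,l}-\beta_{j,l}|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{t:low}}]
Let $\eps\in(0,1]$, $k_i:=\lceil\eps^{-1/s_i}\rceil$ and $S\subseteq\{1,\dots,d\}$, with $S=\emptyset$ if $p\ge2$. Put
\[
K:=\prod_ik_i,\quad K_S:=\prod_{i\in S}k_i,\quad \Gamma:=\prod_ik_i^{\gamma_i},\quad\Gamma_S:=\prod_{i\in S}k_i^{\gamma_i},\quad D:=\prod_i\Delta^R_{i,1/k_i}.
\]
Let $h_i:=1/k_i$ for $i\in S$ and $h_i:=1$ otherwise. The box $P:=\prod_i[0,h_i]$ has volume $1/K_S$. The key step is a background function of bounded mass which hides all perturbations $D\chi$ with $\chi$ supported in $P$.

\begin{lemma}\label{l:back}
There is a function $b\ge0$ with $\int\omega b\lesssim1$ and $[b]_s^2\lesssim K_S\sum_ih_i^{-2s_i}$ such that, for all bounded $\chi$ vanishing outside $P$,
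\[
\int\frac{(\kappa\star D\chi)^2}{\kappa\star b}\lesssim\frac{\Gamma_S}{\Gamma^2K_S}\|\chi\|_2^2 .
\]
\end{lemma}

\emph{Construction.} Fix a non-zero $\chi_*\in C_c^\infty((0,1)^d)$ with $\int\chi_*=0$, and $\Pi_*\in C_c^\infty(\R^d)$ with $\Pi_*\ge|\prod_i\Delta_{i,1}^R\chi_*|$. Put $\chi_\lambda(v):=\chi_*(kv-\lambda)$ and $\Pi_\lambda(v):=\Pi_*(kv-\lambda)$. Then $|D\chi_\lambda|\le\Pi_\lambda$, $\int D\chi_\lambda=0$ and $\|D\chi_\lambda\|_2^2\asymp1/K$. Let
\[
\Lambda_S:=\{\lambda\in(R+1)\N_0^d:\lambda_i<k_ih_i\text{ for all }i\},\qquad \#\Lambda_S\asymp K/K_S .
\]
For $\lambda\in\Lambda_S$ the function $\chi_\lambda$ is supported in $P$. The $D\chi_\lambda$ have disjoint supports, and the supports of the $\Pi_\lambda$ have bounded overlap and lie in a fixed bounded set. For a non-empty $\Lambda\subseteq\Lambda_S$ put $\mu:=\#\Lambda/K\le1/K_S$ and
\[
\phi_\sigma:=b+\frac A\mu\sum_{\lambda\in\Lambda}(\Pi_\lambda+\sigma_\lambda D\chi_\lambda),\qquad
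u_\sigma:=\Big(1-\delta\int\phi_0\Big)u_*+\delta\,\phi_\sigma(\cdot-z).
\]
Here $u_*$ is a fixed density with $[u_*]_s^2<L$ and $\int W^pu_*<L$, which exists as $L>L_0$. With a small constant $\delta_0$ we choose
\begin{align*}
&A=1, &&\delta=\delta_0(\eps^2\mu)^{1+\theta}, &&W(z)=(\eps^2\mu)^{-(1+\theta)/p}, &&\text{if }p<2,\\
&A=\eps\mu^{1/2}, &&\delta=\delta_0, &&z=0, &&\text{if }p\ge2 .
\end{align*}
For $p<2$ such a $z$ exists since $c\ne\one$, and $(1+\theta)(1-1/p)=1/2$. So in both cases
\begin{equation}\label{eq:par}
A\le1,\qquad \delta\le\delta W(z)^p=\delta_0,\qquad \delta AW(z)=\delta_0\eps\mu^{1/2},\qquad \delta A^2=\delta_0(\eps^2\mu)^{1+\theta}.
\end{equation}

\emph{Admissibility.} We have $\phi_\sigma\ge b\ge0$, $\int\phi_\sigma=\int\phi_0$ and $\int\omega\phi_\sigma\lesssim1$. Lemma \ref{l:back} gives $[b]_s\lesssim A\mu^{-1/2}/\eps$ in both cases, and by \eqref{eq:bump} the same bound holds for $[\phi_\sigma]_s$. By \eqref{eq:par}, the mass, the $W^p$-moment and the norm $[\cdot]_s$ of $\delta\phi_\sigma(\cdot-z)$ are all $O(\delta_0)$. Hence all $u_\sigma$ are admissible for a sufficiently small $\delta_0$, which we now fix.

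\emph{Separation and divergence.} The family has the form required in Lemma \ref{l:ass}, with $\Xi_\lambda=\delta A\mu^{-1}D\chi_\lambda(\cdot-z)$. By \eqref{eq:par},
\begin{equation}\label{eq:sep}
\|W\Xi_\lambda\|_2^2\asymp\frac{\eps^2}{\mu K}=\frac{\eps^2}{\#\Lambda}.
\end{equation}
Since $u_\sigma\ge\delta b(\cdot-z)$, Lemma \ref{l:back} gives
\begin{equation}\label{eq:chi}
\int\frac{(\kappa\star\Xi_\lambda)^2}{\kappa\star u_\sigma}\lesssim\frac{\delta A^2}{\mu^2}\,\frac{\Gamma_S}{\Gamma^2K_SK}\asymp\eps^{2+2\theta}\,\frac{\mu^{\theta-1}\Gamma_S}{\Gamma^2K_SK}.
\end{equation}

Now take $S:=\{i:\gamma_i<\min(\theta,1)\}$. If $\theta\le1$, let $\Lambda:=\Lambda_S$, so that $\mu\asymp1/K_S$. The exponent of $1/k_i$ in the last fraction is then $2\gamma_i+1+\theta-\gamma_i$ for $i\in S$ and $2\gamma_i+1$ otherwise. If $\theta>1$, let $\Lambda:=\{0\}$, so that $\mu=1/K$. The exponent is then $2\gamma_i+1+\theta-\gamma_i$ for $i\in S$ and $2\gamma_i+\theta$ otherwise. In every case it equals $\nu_i$.

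For $\eps^2=\Psi_p(n)$ the right-hand side of \eqref{eq:chi} is therefore $O(1/n)$, by \eqref{eq:bal}. Lemma \ref{l:ass} and \eqref{eq:sep} give $\mathcal R_n\gtrsim\eps^2$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{l:back}}]
We first find a point $v_0$ with
\begin{equation}\label{eq:conc}
W(v_0)\asymp1,\qquad\int_{v_0+P}\kappa\gtrsim\Gamma_S^{-1}.
\end{equation}
Let $G(v):=\int_{v+P}\Delta^R_{h,S}\kappa$. By \eqref{G2}, $\sup\omega|G|\lesssim\Gamma_S^{-1}$ and $\|\omega G\|_1\lesssim(K_S\Gamma_S)^{-1}$. With $a_i:=c_i-1+\mathrm it_i$,
\[
\F[WG](t)=\M[g](t)\prod_{i\in S}(e^{-a_ih_i}-1)^R\prod_{i=1}^d\frac{1-e^{-a_ih_i}}{a_i}.
\]
If $t_ih_i\in[1,2]$, then $|1-e^{-a_ih_i}|\ge|\sin(t_ih_i)|\ge\sin1$ and $|a_i|\lesssim1/h_i$. By \eqref{G1}, $|\F[WG]|\gtrsim(K_S\Gamma_S)^{-1}$ on a set of measure $K_S$. Therefore
\[
K_S^{-1}\Gamma_S^{-2}\lesssim\|WG\|_2^2\le\|\omega G\|_1\sup\big(|G|W^2/\omega\big).
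\]
So there is a point $v_1$ at which $|G|W^2/\omega\gtrsim\Gamma_S^{-1}$. As $|G|\lesssim\Gamma_S^{-1}/\omega$, it follows that $W(v_1)\gtrsim1+W(v_1)^p$. Since $p>1$, this forces $W(v_1)\asymp1$, and then $|G(v_1)|\gtrsim\Gamma_S^{-1}$. Expanding the differences in $G(v_1)$ yields \eqref{eq:conc} for some $v_0$ at bounded distance from $v_1$.

Fix a non-negative $\Pi^\circ\in C_c^\infty(\R^d)$ which equals $1$ on $[-1,1]^d$, and define
\[
\Pi(v):=\Pi^\circ\big((v+v_0)/h\big),\qquad F:=|D\kappa|,\qquad b:=K_S\Gamma\,F\star\Pi .
\]
By \eqref{G2}, $\Gamma\int\omega F\lesssim1$. Since $W(v_0)\asymp1$, we have $\int\omega\Pi\lesssim1/K_S$ and, by \eqref{eq:bump}, $[\Pi]_s^2\lesssim K_S^{-1}\sum_ih_i^{-2s_i}$. The first two claims follow from $\int\omega(F\star\Pi)\le\int\omega F\int\omega\Pi$ and $[F\star\Pi]_s\le[\Pi]_s\int WF$.

By \eqref{eq:conc}, $\kappa\star\Pi\gtrsim\Gamma_S^{-1}\ind_P$, and so $\kappa\star b\gtrsim K_S\Gamma\,\Gamma_S^{-1}F\star\ind_P$. The Cauchy--Schwarz inequality gives
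\[
(\kappa\star D\chi)^2\le(F\star|\chi|)^2\le(F\star\ind_P)(F\star\chi^2).
\]
We divide and integrate, using $\int F\star\chi^2\lesssim\Gamma^{-1}\|\chi\|_2^2$. This proves the last claim.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition \ref{p:lin}}]
Let $\eps^2$ be the claimed bound. We use the construction above with $S=\emptyset$ and $\Lambda=\{\lambda\}$, for each $\lambda\in\Lambda_\emptyset$ in turn. Then $\mu=1/K$, and $b,\delta,z$ do not depend on $\lambda$. Each $\Xi_\lambda=\delta KD\chi_\lambda(\cdot-z)$ is a difference of two admissible densities, and $\|W\Xi_\lambda\|_2\asymp\eps$. The density $\bar u:=(1-\delta\int b)u_*+\delta b(\cdot-z)$ is admissible as well. Write $\bar q:=\kappa\star\bar u$, let $\bar\E$ denote integration against $\bar q$, and put $T(v):=T_n(e^v)$.

Suppose that the maximal risk is at most $\eta\eps^2$. Then $\bar\E\|T-\bar\E T\|_c^2\le n\eta\eps^2$, and every bias has norm at most $\eta^{1/2}\eps$. The functions $\varsigma_\lambda:=(\kappa\star\Xi_\lambda)/\bar q$ satisfy $\bar\E\varsigma_\lambda=0$. For small $\eta$ we thus obtain
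\[
\|\bar\E[(T-\bar\E T)\varsigma_\lambda]\|_c=\Big\|\int T\,(\kappa\star\Xi_\lambda)\Big\|_c\ge\|W\Xi_\lambda\|_2-2\eta^{1/2}\eps\gtrsim\eps .
\]
Lemma \ref{l:back}, applied to linear combinations of the $\chi_\lambda$, shows that the Gram matrix of the $\varsigma_\lambda$ in $\mathbb L^2(\bar q)$ has operator norm $O(\delta K\Gamma^{-2})$. We apply the resulting Bessel inequality to each coordinate of $T$ in an orthonormal basis. As $\#\Lambda_\emptyset\asymp K$, we get $K\eps^2\lesssim\delta K\Gamma^{-2}n\eta\eps^2$. But
\[
n\delta\Gamma^{-2}\asymp n\eps^{2+2\theta}\prod_ik_i^{-(2\gamma_i+1+\theta)}\asymp1,
\]
and hence $\eta\gtrsim1$.
\end{proof}

\subsection{Proofs of Section \ref{s:dd}}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{t:or}}]
Fix $(j,l)\in\mathcal K_n$ and drop these indices. Write $Z$ for the sequence $(Z_{j,l,\lambda}(\log Y))_\lambda$, and put $N_*:=|N|_\infty$ and $d_\tau:=|\widehat\beta^{\,\tau}-\beta|_2$. Since $|Z|_1\le1$, every unit vector $x\in\ell^2$ satisfies $|\ip xZ|\le1$ and
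\[
m\,\E\ip xZ^2\le m\,\E\sum_\lambda x_\lambda^2|Z_\lambda|\le N_* .
\]
Let $y_*:=\sqrt{2N_*\xi}+\xi$. We apply \eqref{eq:B} to the second half of the sample conditionally on the first, and once more at an index $\lambda$ with $N_\lambda=N_*$. Outside an event of probability at most $2m^2e^{-\xi}$ we obtain
\[
|\ip{\widehat\beta^{\,\tau}-\widehat\beta^{\,\tau'}}{\bar\beta'-\beta}|\le y_*|\widehat\beta^{\,\tau}-\widehat\beta^{\,\tau'}|_2\quad\text{for all }\tau,\tau'\le m,\qquad \widehat N\ge N_*-y_* .
\]
The second inequality implies $N_*\le2\widehat N+4\xi$, so that $y_*^2\le18\,\xi(\widehat N+\xi)$. By the first inequality and the definition of $\widehat\tau$,
\[
d_{\widehat\tau}^2\le d_\tau^2+2y_*(d_{\widehat\tau}+d_\tau)+\widehat\pen(\tau)-\widehat\pen(\widehat\tau),
\]
and hence $d_{\widehat\tau}^2\le3d_\tau^2+8y_*^2+2\widehat\pen(\tau)-2\widehat\pen(\widehat\tau)$. Unless $\tau=\widehat\tau=m$, one of the two penalties is at least $4y_*^2$. Thus in all cases $d_{\widehat\tau}^2\le3d_\tau^2+4\widehat\pen(\tau)$. On the exceptional event we use $d_{\widehat\tau}\le2m$.

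Each sum in the definition of $\widehat N$ has exponential moment at most $e^{2N_\lambda}$. Since $|N|_1\le m$, Jensen's inequality gives
\[
e^{\E\widehat N}\le1+\sum_\lambda(e^{2N_\lambda}-1)\le3m\,e^{2N_*},
\]
so $\E\widehat N\le2N_*+\xi$. Altogether $\E d_{\widehat\tau}^2\le576\,O_{j,l}+8m^4e^{-\xi}$. The claim follows from Proposition \ref{p:dec}, because the choice of $\xi$ ensures
\begin{equation}\label{eq:negl}
n^4e^{-\xi}\sum_{(j,l)\in\mathcal K_n}w_{j,l}\lesssim n^{-1}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{t:up}}]
We need two lemmas, which are proved afterwards.

\begin{lemma}\label{l:or}
Let $(j,l)\in\mathcal K_n$ and drop these indices. Let $\alpha\in(0,1)$ and $1/r=(2-1/\alpha)_+$. Then
\begin{enumerate}
\item[\upshape(i)] $O\lesssim|N|_1+\xi|N|_2$,
\item[\upshape(ii)] $O\lesssim|\beta|_1^{2-2\alpha}\big(|N|_r+\xi|N|_\infty+\xi|\beta|_1\big)^\alpha+n^3e^{-\xi}$, with a constant depending on $\alpha$.
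\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:coef}
For fixed $r\in(1,\infty]$ let
\[
V_r(j):=\prod_i2^{-j_i\min(\gamma_i,1-1/r)}\prod_{i:\gamma_i=1-1/r}(1+j_i).
\]
Under \eqref{G2}, for all $f\in\D$ and $j\in\N_0^d$,
\[
\sum_le^{pl}|\beta_{j,l}|_1\lesssim n2^{-\ip j\gamma},\qquad\sum_le^{pl}|N_{j,l}|_r\lesssim nV_r(j).
\]
\end{lemma}

\emph{Bias.} Let $\eps^2:=\Psi_p(n/(\log n)^\varrho)$ and let $J_i$ be the largest integer with $2^{J_i}\le\eps^{-1/s_i}$. Each $2^{J_i}$ grows at least like a positive power of $n$, and $2^{J_i}\le n$ by \eqref{eq:bal}. Taking $\tau=m$ shows that $O_{j,l}\le|\beta_{j,l}|_2^2$. By Lemma \ref{l:loc} and \eqref{G1},
\begin{equation}\label{eq:bias}
\sum_{j\not\le J}\sum_lw_{j,l}O_{j,l}\lesssim\sum_i2^{-2J_is_i}\sum_l\|\zeta_lH\|^2_{(\gamma+s_ie_i)}\lesssim\eps^2|f|_{s,c}^2\lesssim\eps^2 .
\end{equation}
In view of Theorem \ref{t:or}, it remains to bound the sum over $j\le J$.

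\emph{The case $p<2$.} Take $\alpha:=2-2/p=1/(1+\theta)$, so that $1-1/r=\min(\theta,1)$. If $e^l>n$, then $|\beta_{j,l}|_1\lesssim1$ by Lemma \ref{l:coef}, and so $O_{j,l}\lesssim|\beta_{j,l}|_1^{2-\alpha}$. Thus the bound of Lemma \ref{l:or}(ii) holds for these $l$ too, without its last term. On $\mathcal K_n$ that term contributes $O(1/n)$ in total by \eqref{eq:negl}, and we omit it.

For non-negative sequences we have $\sum_lx_l^{2-2\alpha}y_l^\alpha\le(\sum_lx_l)^{2-2\alpha}(\sum_ly_l)^\alpha$, because the exponents add up to at least one. Moreover $e^{2l}=(e^{pl})^{2-2\alpha}(e^{pl})^\alpha$ and $2^{-\ip j\gamma}\le V_\infty(j)$. Lemma \ref{l:coef} therefore gives
\begin{align*}
\sum_lw_{j,l}O_{j,l}&\lesssim n^{-2}2^{\ip j{2\gamma+\one}}\big(n2^{-\ip j\gamma}\big)^{2-2\alpha}\big(nV_r(j)+n\xi V_\infty(j)\big)^\alpha\\
&=\Big(n^{-1}2^{\ip j{2\gamma+(1+\theta)\one}}\big(V_r(j)+\xi V_\infty(j)\big)\Big)^\alpha .
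\end{align*}
After bounding the factors $1+j_i$ by $O(\log n)$, both terms grow geometrically in every $j_i$. Since $2\gamma_i+1+\theta-\min(\gamma_i,\theta,1)=\nu_i$, the terms with $V_r$ sum to at most a constant times
\[
\big(n^{-1}(\log n)^{\#\{i:\gamma_i=\min(\theta,1)\}}2^{\ip J\nu}\big)^\alpha .
\]
If $\theta<\min(\gamma_i,1)$ for some $i$, the sum of the terms with $\xi V_\infty$ is smaller than this by a positive power of $2^{J_i}$, up to logarithms, and is negligible. Otherwise we use $V_\infty\lesssim V_r$ and lose one more factor $\log n$ inside the bracket. In both cases the total is $O\big((n^{-1}(\log n)^\varrho2^{\ip J\nu})^\alpha\big)$, which is $O(\eps^2)$ by \eqref{eq:bal}.

\emph{The case $p\ge2$.} We claim that for some $\delta\in(0,1]$,
\begin{equation}\label{eq:max}
e^{2l}|N_{j,l}|_\infty\lesssim n2^{-\delta|j|}.
\end{equation}
Under \eqref{G2} this follows from Lemma \ref{l:coef}. Under the alternative assumption, let $P$ be a box with side lengths $h_i\le1$. Majorising $\ind_P$ by a multiple of a product of Fej\'er kernels and using \eqref{G1}, we find
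\[
\int_PW\kappa\lesssim\operatorname{vol}(P)\int_{\{|t_i|\le1/h_i\ \forall i\}}|\M[g](t)|\,dt\lesssim\operatorname{vol}(P)^{\min(1/2,\gamma_1,\dots,\gamma_d)}.
\]
By H\"older's inequality, $\int_PW^2\kappa\le(\int_PW\kappa)^{(\bar p-2)/(\bar p-1)}(\int W^{\bar p}\kappa)^{1/(\bar p-1)}$. Hence, for some $\delta\in(0,1]$ and all such boxes,
\begin{equation}\label{eq:box}
\int_P(W+W^2)\kappa\lesssim\operatorname{vol}(P)^\delta .
\end{equation}
Since $\int(W+W^2)u\lesssim1$, the same bound holds with $q$ in place of $\kappa$. Now $e^lW\zeta_l\lesssim W+W^2$. Covering $\R^d$ by boxes with sides $2^{-j_i}$ and using the rapid decay of $\varphi$ and $\psi$, we obtain \eqref{eq:max}.

Put $M_n:=1+\int_{\{W\le en\}}W^2q$. As $|N_{j,l}|_1\le m\int_{\{\zeta_l\ne0\}}q$, we have $\sum_{e^l\le n}e^{2l}|N_{j,l}|_1\lesssim nM_n$. For $e^l>n$, the bound $\int W^{3/2}q\lesssim1$ and Markov's inequality give $O_{j,l}\le|N_{j,l}|_1^2\lesssim n^2e^{-3l}$. Lemma \ref{l:or}(i), the inequality $|N|_2^2\le|N|_1|N|_\infty$ and \eqref{eq:max} now yield
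\begin{equation}\label{eq:var}
\sum_{j\le J}\sum_lw_{j,l}O_{j,l}\lesssim\frac{M_n}n\sum_{j\le J}2^{\ip j{2\gamma+\one}}\big(1+2^{-\delta|j|/2}(\log n)^2\big)\lesssim\frac{M_n}n\,2^{\ip J{2\gamma+\one}}.
\end{equation}
Here $M_n\lesssim1$, so this is $O(\eps^2)$ by \eqref{eq:bal}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{l:or}}]
Put $B:=|\beta|_1$, which we may assume to be positive, $N_*:=|N|_\infty$ and $\eta:=\bar\beta-\beta$. Then $|\beta_\lambda|\le N_\lambda$ and $\E\eta_\lambda^2\le N_\lambda$. If $|\eta_\lambda|\le\tau$, the error of the soft threshold is at most $\min(|\beta_\lambda|,2\tau)$. As the soft threshold is $1$-Lipschitz,
\begin{equation}\label{eq:soft}
\E d_\tau^2=\E|\widehat\beta^{\,\tau}-\beta|_2^2\le4\tau B+2\sum_\lambda\E(|\eta_\lambda|-\tau)_+^2 .
\end{equation}
Since $\widehat\beta^{\,\tau}=0$ for $\tau\ge m$, we have for every $\tau\in\N$
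\begin{equation}\label{eq:O}
O\le\min\big(|\beta|_2^2,\ \E d_\tau^2+\xi N_*+\xi^2\big).
\end{equation}
For (i), take $\tau=1$. Then $\E d_1^2\le6|N|_1$, and $\min(|\beta|_2^2,\xi^2)\le\xi|N|_2$.

For (ii), we distinguish $B\le\xi$ from $B>\xi$ to see that
\begin{equation}\label{eq:rem}
\min(B^2,\ \xi B+\xi N_*+\xi^2)\le\min(B^2,\ 2\xi B+\xi N_*)\le B^{2-2\alpha}(2\xi B+\xi N_*)^\alpha .
\end{equation}

Let first $\alpha>1/2$, so that $r\in(1,\infty)$ and $\alpha=r/(2r-1)$. For $\tau\ge2r$ we claim that $\E(|\eta_\lambda|-\tau)_+^2\lesssim N_\lambda^r\tau^{2-2r}$. If $N_\lambda\ge1$, the first bound in \eqref{eq:B} gives $\E|\eta_\lambda|^{2r}\lesssim N_\lambda^r$, which suffices. If $N_\lambda<1$, the second gives $\mathbb P(|\eta_\lambda|\ge y)\le2N_\lambda^r(e/(2y))^{y/2}$ for $y\ge2r$, and we integrate. The choice $\tau:=\lceil2r+(|N|_r^r/B)^{1/(2r-1)}\rceil$ in \eqref{eq:soft} now gives
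\[
\E d_\tau^2\lesssim B+B^{2-2\alpha}|N|_r^\alpha .
\]
Then (ii) follows from \eqref{eq:O} and \eqref{eq:rem}.

Let now $\alpha\le1/2$ and $\tau:=\lceil\sqrt{2N_*\xi}+\xi\rceil$. Then $\mathbb P(|\eta_\lambda|>\tau)\le2N_\lambda e^{-\xi}$. For $N_\lambda\ge1$ this follows from the first bound in \eqref{eq:B}, and for $N_\lambda<1$ from the second, since $\tau\ge\xi>e^3/2$. As $|\eta_\lambda|\le n$ and $|N|_1\le n$, \eqref{eq:soft} gives
\[
\E d_\tau^2\lesssim B\sqrt{\xi N_*}+\xi B+n^3e^{-\xi}.
\]
Finally $\min(B^2,B\sqrt{\xi N_*})\le B^{2-2\alpha}(\xi N_*)^\alpha$, because $2\alpha\le1$. We conclude by \eqref{eq:O} and \eqref{eq:rem}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{l:coef}}]
Put $\widetilde\zeta_l:=e^{-l}W\zeta_l$. All derivatives of $\widetilde\zeta_l$ are bounded uniformly in $l$. Let $I:=\{i:j_i\ge1\}$ and $h_i:=2^{-j_i}$. Since $e^{\mathrm it/2}\ne1$ on the support of $\F[\psi]$, the wavelet $\psi$ is the difference of order $2R$ and step $-1/2$ of a Schwartz function. We move these differences onto $\widetilde\zeta_lq$ and sum over $\lambda$, which gives
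\[
|\beta_{j,l}|_1\lesssim n\,\|\Delta^{2R}_{h,I}(\widetilde\zeta_lq)\|_1 .
\]
By the Leibniz rule for differences, $\Delta^{2R}_{h,I}(\widetilde\zeta_lq)$ is a fixed linear combination, over $o\in\{0,\dots,2R\}^I$, of products of $\prod_{i\in I}\Delta_{i,h_i}^{o_i}q$ and a translate of $\prod_{i\in I}\Delta_{i,h_i}^{2R-o_i}\widetilde\zeta_l$. All translations here and below have bounded length.

Let $I':=\{i\in I:o_i\ge R\}$. The first factor is a fixed linear combination of translates of $\Delta^R_{h,I'}q$, and by \eqref{G2},
\[
\|\omega\Delta^R_{h,I'}q\|_1\le\|\omega u\|_1\|\omega\Delta^R_{h,I'}\kappa\|_1\lesssim\prod_{i\in I'}h_i^{\gamma_i}.
\]
The second factor is $O(\prod_{i\in I\setminus I'}h_i^R)$. It vanishes outside a neighbourhood $\Sigma_l$ of fixed width of the support of $\zeta_l$, and $\sum_le^{pl}\ind_{\Sigma_l}\lesssim\omega$. As $R>\max_i\gamma_i$, the first claim follows.

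For the second claim, we expand the non-negative function $\widetilde\zeta_lq\in\mathbb L^2(\R^d)$ in the wavelet basis and integrate against $|\psi_{j,\lambda}|$. This gives
\[
N_{j,l,\lambda}\le\sum_{j',\lambda'}|\beta_{j',l,\lambda'}|\;2^{(|j'|-|j|)/2}\int|\psi_{j',\lambda'}\psi_{j,\lambda}| .
\]
As a sequence in $\lambda$, the factor following $|\beta_{j',l,\lambda'}|$ has $\ell^1$-norm $O(1)$ and $\ell^\infty$-norm $O(\prod_i2^{-(j_i-j_i')_+})$. By interpolation between these norms and the first claim,
\[
\sum_le^{pl}|N_{j,l}|_r\lesssim n\prod_i\sum_{j_i'\ge0}2^{-j_i'\gamma_i-(1-1/r)(j_i-j_i')_+}\lesssim nV_r(j).\qedhere
\]
\end{proof}

\subsection{Proof of Section \ref{s:ex}}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{t:cens}}]
Here $W(v)=e^{-\sum_iv_i/2}$, $\kappa=W^{-2}\ind_{(-\infty,0)^d}$ and $\M[g](t)=\prod_i(1/2+\mathrm it_i)^{-1}$. Let $\eps^2:=\Psi_p(n/(\log n)^d)$, which is the claimed rate.

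\emph{Upper bound.} Define $J$ from $\eps$ as in the proof of Theorem \ref{t:up}. Since $W\kappa\le1$ and $W^2\kappa\le1$, \eqref{eq:box} holds with $\delta=1$. Also $\int W^{3/2}\kappa<\infty$. Hence \eqref{eq:bias} and \eqref{eq:var} remain valid. We have $\int_{\{W\le y\}}W^2\kappa=(2\log_+y)^d/d!$, and so
\[
M_n\lesssim1+\int W^2\big(\log_+(en/W)\big)^du\lesssim(\log n)^d .
\]
By Theorem \ref{t:or} and \eqref{eq:bal}, the risk of $\widehat f$ is $O(\eps^2)$.

\emph{Lower bound.} Take $k$, $K$, $\chi_\lambda$ and $u_*$ as in the proof of Theorem \ref{t:low}. Let $u_0$ be a mixture of $u_*$ and the density proportional to $\prod_i1/\cosh(pv_i)$. We give the latter so small a weight that still $[u_0]_s^2<L$ and $\int W^pu_0<L$. Put $T:=\lfloor\log(1/\eps)/(pd)\rfloor\asymp\log n$. Then
\[
u_0\gtrsim\eps\ \text{ on }[-T,0]^d,\qquad \kappa\star u_0\ge W^{-2}\int_{\R_+^d}W^2u_0\gtrsim W^{-2}\ \text{ on }(-\infty,0]^d .
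\]
Let $\Lambda:=\prod_i\{-Tk_i,\dots,-1\}$, $A:=\delta_0\eps T^{-d/2}$ and
\[
\Xi_\lambda:=\frac{A}{K\,W(\lambda/k)}\prod_i(1-\partial_i)\chi_\lambda,\qquad u_\sigma:=u_0+\sum_{\lambda\in\Lambda}\sigma_\lambda\Xi_\lambda .
\]
The $\Xi_\lambda$ have integral zero and disjoint supports in $[-T,0]^d$, where $W\ge1$. Thus $|u_\sigma-u_0|\lesssim\delta_0u_0$. By \eqref{eq:bump}, $[u_\sigma-u_0]_s^2\lesssim A^2T^d\eps^{-2}=\delta_0^2$. For a small fixed $\delta_0$, all $u_\sigma$ are therefore admissible and satisfy $u_\sigma\ge u_0/2$.

By Plancherel's identity, $\|\prod_i(1-\partial_i)\chi_\lambda\|_2^2\ge\|\partial_1\cdots\partial_d\chi_\lambda\|_2^2\asymp K$. Hence $\|W\Xi_\lambda\|_2^2\gtrsim A^2/K\asymp\eps^2/\#\Lambda$. Since $\prod_i(1-\partial_i)\kappa$ is the Dirac mass at $0$, we have $\kappa\star\Xi_\lambda=A\chi_\lambda/(KW(\lambda/k))$. Consequently, by \eqref{eq:bal},
\[
\int\frac{(\kappa\star\Xi_\lambda)^2}{\kappa\star u_\sigma}\lesssim\frac{A^2}{K^3}\lesssim\frac{\eps^2}{T^dK^3}\lesssim\frac1n .
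\]
Lemma \ref{l:ass} gives $\mathcal R_n\gtrsim\eps^2$.
\end{proof}

\end{document}
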